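# A short proof of uniform convergence for the simultaneous solution of a set of global optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Barkalov and Strongin proposed an algorithm that solves several Lipschitz global optimization problems at once. Their uniform convergence theorem rests on a comparison of interval lengths in different problems. We obtain this comparison, for intervals adjacent to a best trial point, from one identity and one chain of inequalities. It holds at every step, for every parameter $r>1$, and with a smaller constant. Their convergence theorem follows from it instead of being needed for it. If the usual sufficient convergence condition eventually holds with a fixed margin, the intervals containing the global minimizers of all the problems have comparable lengths at every step. An example shows that the theorem must be understood in terms of such intervals, since its literal wording in terms of distances is false.

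**Keywords** global optimization · global search algorithm · interval characteristics · uniform convergence

## 1 Introduction

We consider a series of $q$ problems

$$\min\{\varphi_a(y): y\in D\},\quad 1\le a\le q,\qquad D=[-2^{-1},2^{-1}]^N, \tag{1}$$

in which each objective function is Lipschitz with an unknown constant.

The Global Search Algorithm (GSA) solves one such problem by reducing it to $[0,1]$ and repeatedly dividing the interval with the largest *characteristic* (see [2], and [3,4] for related methods). Barkalov and Strongin [1] normalized the characteristics so that the intervals of all $q$ problems can compete for the next trial. The approach was extended to constrained problems in [5].

Two results are given in [1]. By Theorem 2 there, every problem receives infinitely many trials and inherits the convergence properties of GSA. The main result, Theorem 3, states that the convergence is uniform. It is worded as an inequality between the distances from the limit points to the nearest trial points. In that form it fails, even up to a constant factor (Section 5). Its mathematical content is the inequality at which its proof arrives:

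$$\frac{|I|^{1/N}}{|J|^{1/N}}<\left(\frac{r+1}{r-1}\right)^2. \tag{2}$$

Here $r$ is the parameter of the method, the intervals $I$ and $J$ contain global minimizers of two problems, and $J$ has the larger characteristic. The derivation uses the premise that each of $I$ and $J$ has a best trial point of its problem as an endpoint. This is asserted for $J$ at late steps and assumed for $I$.

The aim of this paper is a simpler proof. The point is that $J$ requires no analysis, because the characteristic of *any* interval $J$ is at most $|J|^{1/N}$. This gives (2) with the smaller constant $(r/(r-1))^2$ and with the premise imposed on $I$ alone. The argument does without:

- limit points and the convergence theory of GSA;
- a prior proof that all the trial sequences are infinite;
- any restriction on the step or on $r>1$.

A standard estimate then covers intervals $I$ that contain a minimizer but violate the premise, under the sufficient convergence condition of GSA and with a different constant. This case is not treated in [1].

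Several ingredients are known. For an interval adjacent to a best point, our identity (10) is formula (21) of [1], and the resulting factor $(1-1/r)^2$ is also used in [6]. The weaker upper bound $(1+r^{-2})|J|^{1/N}$ appears in [1,4]. The bound on the division ratio and the concavity estimate near a minimizer are standard [2]–[4].

Sections 2 and 3 describe the algorithms. Section 4 contains the theorems and their proofs, Section 5 the example, and Section 6 the conclusions.

## 2 Global search algorithm

Let $\varphi$ be one of the functions in (1), with Lipschitz constant $L$, and let $y(x)$ be the Peano curve mapping $[0,1]$ continuously onto $D$. The function $f(x)=\varphi(y(x))$ satisfies

$$|f(x')-f(x'')|\le H|x'-x''|^{1/N},\qquad H=2L\sqrt{N+3} \tag{3}$$

(see [2, Theorem 8.1]). This is the only external result we use.

A *trial* is an evaluation of $f$. The first two trials are made at $0$ and $1$. An *interval* will always mean a segment $I=[x',x'']$ between neighbouring trial points. We write $|I|$ for its length and put

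$$\Delta=\Delta(I)=|I|^{1/N},\qquad z'=f(x'),\qquad z''=f(x'').$$

Given $r>1$, GSA repeats the following operations.

1. Compute
$$\mu=\max_I\frac{|z''-z'|}{\Delta(I)}, \tag{4}$$
replacing a zero value by $1$.

2. Find the leftmost interval that maximizes
$$r\mu\Delta+\frac{(z''-z')^2}{r\mu\Delta}-2(z'+z'').$$

3. Divide this interval by a trial at
$$x=\frac{x'+x''}{2}-\frac{\operatorname{sign}(z''-z')}{2r}\left(\frac{|z''-z'|}{\mu}\right)^N. \tag{5}$$

As usual in convergence analysis, no stopping rule is applied. By (4), the point (5) lies within $|I|/(2r)$ of the midpoint. Both parts of $I$ therefore have length at least $\alpha|I|$, where $\alpha=(1-1/r)/2$.

The sufficient condition for convergence to the global minimizers [1, condition (11)] can be written as

$$\kappa:=\frac{2^{2-1/N}H}{r\mu}<1. \tag{6}$$

Since $\mu$ depends on the step, some statements will use its persistent form:

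$$\kappa\le\kappa_0<1\quad\text{at all steps from some step } l_0 \text{ on}. \tag{7}$$

**Remark 1.** Condition (6) at one step implies (7) if $\mu$ does not decrease afterwards. This is so for $N=1$ once two different values of $f$ have been observed. It is so for every $N$ if $\mu$ is kept as a running maximum, a variant to which our proofs apply unchanged. With (4) as it stands and $N>1$, the value $\mu$ may decrease, and (7) is then an additional requirement. Neither (6) nor (7) is needed to recover (2) or Theorem 2 of [1].

## 3 An algorithm for a series of problems

Each problem keeps its own trials, its own $\mu$, and its own *record* $z^*$, the least value found so far. We call $I$ a *record interval* if $\min\{z',z''\}=z^*$. Every problem always has one.

Following [1], assign to each interval the characteristic

$$R(I)=\Delta+\frac{(z''-z')^2}{(r\mu)^2\Delta}-\frac{2(z'+z''-2z^*)}{r\mu}. \tag{8}$$

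At step $l=1,2,\dots$ the algorithm selects an interval $J_l$ with the largest characteristic over all $q$ problems and divides it at the point (5). Ties are resolved to the left within a problem and arbitrarily between problems. Quantities "at step $l$" are taken before this division.

The new point is at distance at least $\alpha|J_l|$ from all earlier trial points of its problem. Hence, for any $\varepsilon>0$, the points added to one problem at steps with $|J_l|\ge\varepsilon$ are at least $\alpha\varepsilon$ apart. Only finitely many such points fit into $[0,1]$, so

$$|J_l|\to0\qquad(l\to\infty). \tag{9}$$

Substituting $z'+z''=|z''-z'|+2\min\{z',z''\}$ into (8) gives the identity

$$R(I)=(1-\theta)^2\Delta-\frac{4(\min\{z',z''\}-z^*)}{r\mu},\qquad \theta=\frac{|z''-z'|}{r\mu\Delta}\in\left[0,\frac1r\right]. \tag{10}$$

## 4 Conditions of uniform convergence

**Theorem 1 (on the uniform convergence)** *Let $r>1$. At an arbitrary step $l$, let $I$ and $J$ be intervals of any of the problems with $R(I)\le R(J)$. In particular, one may take $J=J_l$.*

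1. *If $I$ is a record interval, then*
$$\Delta(I)\le\left(\frac r{r-1}\right)^2\Delta(J). \tag{11}$$

2. *If $I$ contains a global minimizer of its problem, and that problem satisfies (6) at this step, then*
$$\Delta(I)\le\frac{\Delta(J)}{1-\kappa}. \tag{12}$$

3. *If $I$ contains a global minimizer of its problem, and that problem satisfies (7), then*
$$|I|\le C|K| \tag{13}$$
*for every current interval $K$ of every problem, with $C$ independent of $l$, $I$ and $K$.*

*Thus, if all the problems satisfy (7), the lengths of the intervals containing their global minimizers tend to zero and are within a constant factor of one another at every step.*

*Proof.* 1. The term subtracted in (10) is nonnegative for every interval and vanishes for a record interval. Therefore

$$(1-1/r)^2\Delta(I)\le R(I)\le R(J)\le\Delta(J).$$

2. Let $x^*\in I$ be the minimizer. By $z^*\ge f(x^*)$, condition (3) and the concavity of $t^{1/N}$,

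$$z'+z''-2z^*\le H\left((x^*-x')^{1/N}+(x''-x^*)^{1/N}\right)\le2^{1-1/N}H\Delta(I).$$

Dropping the middle term of (8), we get $(1-\kappa)\Delta(I)\le R(I)\le R(J)\le\Delta(J)$.

3. Suppose that $K$ was created by dividing $J_m$ with $m\ge l_0$. Apply (12) at step $m$ to the interval that then contained $I$:

$$|I|\le(1-\kappa_0)^{-N}|J_m|\le\alpha^{-1}(1-\kappa_0)^{-N}|K|.$$

Any other $K$ has length at least $\delta$, the least length of an interval at step $l_0$, and then $|I|\le1\le|K|/\delta$. So $C=\max\{\alpha^{-1}(1-\kappa_0)^{-N},\delta^{-1}\}$ will do. The final assertion follows from (13) and (9). ∎

Part 1 contains inequality (2) as derived in [1], because there $I$ is a record interval and $r/(r-1)<(r+1)/(r-1)$. The convergence theorem is now a consequence.

**Theorem 2 (on the convergence conditions)** *Let $r>1$. Every problem receives infinitely many trials, and its trial sequence $y^k=y(x^k)$ is exactly the one that GSA generates for this problem alone.*

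*Proof.* By (11) and (9), the lengths of the record intervals of every problem tend to zero. This requires infinitely many trials. The characteristics of a problem depend only on its own trials, and GSA maximizes $r\mu R(I)-4z^*$, an increasing function of $R(I)$. So whenever a problem receives a trial, it is the trial that GSA would make next. ∎

Every convergence property of GSA therefore holds for each problem of the series, which is the assertion of Theorem 2 in [1].

**Remark 2.** The properties of the limit points can also be read off directly. Record intervals have positive characteristics, so $R(J_l)>0$. By (10), the smaller endpoint value of $J_l$ is below $z^*+r\mu\Delta(J_l)/4$. By (3), the new trial value is then below

$$z^*+(r\mu/4+H)\Delta(J_l).$$

Here $\mu\le\max\{H,1\}$, $\Delta(J_l)\to0$ and $z^*\to\inf_k\varphi(y^k)$. Hence $\varphi(y^k)\to\inf_k\varphi(y^k)$. All limit points thus have the same value, and no trial gives a smaller one. Under (7), relations (12) and (9) show that every global minimizer is a limit point. The limit points are then exactly the global minimizers.

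**Remark 3.** Applying (3) to the function $\varphi(y)=\|y-y(x^*)\|$ shows that, for $x^*\in I$, the images of both endpoints of $I$ lie within $2\sqrt{N+3}\,\Delta(I)$ of $y(x^*)$. So (12) and (13) also bound the distance in $D$ from a global minimizer to the nearest trial point.

**Remark 4.** The parallel algorithm divides the $p$ intervals with the largest characteristics at each step. Let $J_l$ be the first of them. The proofs of (9), (11) and (12) remain valid word for word. Hence every problem again receives infinitely many trials, and under (7) every global minimizer is a limit point. We assert (13) and the coincidence with GSA only for $p=1$.

## 5 An example

One example explains both features of Theorem 1: the use of intervals instead of distances, and the separate constant in (12).

Take $N=1$, $r=300$ and $\beta=1-\alpha=(1+1/r)/2$, and put

$$I=[1-\beta^3,1],\qquad J=[0,\alpha^3].$$

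Let $g(x)=x$. Let $f(x)=x$ outside the interior of $I$, let $f=-1$ at the midpoint $v^*$ of $I$, and let $f$ be linear on each half of $I$. Both functions have the Lipschitz constant $L=32$, since $4/\beta^3<32$. Both increase by $1$ from $0$ to $1$, so $\mu\ge1$ at all steps. Thus $\kappa=8L/(r\mu)\le256/300$, and (7) holds from the start. By Remark 2, the only limit points are $v^*$ for $f$ and $0$ for $g$.

For $g$, the distance from the limit point to the nearest trial point is always zero. For $f$ it is initially positive. The second distance is therefore not bounded at every step by any multiple of the first, contrary to the literal wording of Theorem 3 in [1].

Next, as long as all trials of a problem return $z=x$, we have $\mu=1$ and $z^*=0$. Intervals are then divided in the ratio $\alpha:\beta$, and

$$R([x',x''])=(1-1/r)^2(x''-x')-4x'/r.$$

The leftmost intervals of $g$ are successively $[0,\alpha^n]$, $n=0,1,\dots$. They are record intervals, so by (9) and (11) the interval $J$ is divided at some step. The rightmost intervals of $f$ are successively $[1-\beta^n,1]$, $n=0,1,2,3$. All trials of $f$ thus return $z=x$ until $I$ itself is divided. Since $\beta^3-\alpha^3=(1-\alpha\beta)/r<1/r$,

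$$R(I)-R(J)<\frac{1-4(1-\beta^3)}{r}<0.$$

Until $J$ is divided, the leftmost interval of $g$ has characteristic at least $R(J)$, so $I$ cannot be divided earlier. At the step when $J$ is divided, the interval containing $v^*$ therefore contains $I$. Its length is at least

$$\beta^3=\left(\frac{r+1}{r-1}\right)^3|J|.$$

So (2) can fail if the premise on $I$ is dropped, even under (7). The example concerns one step. We make no claim on whether the particular constant in (2) is valid without the premise at all sufficiently late steps.

## 6 Conclusions

The uniform convergence inequality of [1] follows from two bounds: $R\le\Delta$ for all intervals, and $R\ge(1-1/r)^2\Delta$ for record intervals. They hold at every step, for any $r>1$ and any number of problems, and they imply that each problem follows its full GSA trial sequence. When all the problems satisfy (7), the same comparison shows that the intervals containing their global minimizers shrink in proportion to one another.
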